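# An Elementary Proof That Constant Rank Is a Second-Order Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** Andreani, Echagüe and Schuverdt proved that, at a local minimizer satisfying the constant-rank constraint qualification, every Karush–Kuhn–Tucker multiplier satisfies the strong second-order necessary condition. We give a short proof of this theorem, including the existence of multipliers. Its only substantial step is the minimization of one explicit function over a closed ball. No rank theorem, inverse or implicit function theorem, or differential equation is used. The proof also covers the relaxed constant-rank qualification, and it requires the data to be only differentiable near the minimizer and twice differentiable at it.

**Keywords** Nonlinear programming · Constant rank · Second-order optimality conditions

## 1 Introduction

Consider the problem

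$$\min f(x), \quad \text{s.t.} \quad h(x)=0, \quad g(x)\le 0, \tag{1}$$

with $f:\mathbb{R}^n\to\mathbb{R}$, $h:\mathbb{R}^n\to\mathbb{R}^m$ and $g:\mathbb{R}^n\to\mathbb{R}^p$, and let $x^*$ be a feasible point. Throughout, these functions are differentiable near $x^*$ and twice differentiable at $x^*$. This includes the usual case of twice continuously differentiable data. The active set, the linearized cone and the Lagrangian are

$$A(x^*):=\{j: g_j(x^*)=0\},$$

$$L(x^*):=\{d\in\mathbb{R}^n:\ \nabla h_i(x^*)^Td=0,\ i=1,\dots,m;\ \ \nabla g_j(x^*)^Td\le 0,\ j\in A(x^*)\},$$

$$l(x,\lambda,\mu):=f(x)+\lambda^Th(x)+\mu^Tg(x).$$

A pair $(\lambda,\mu)\in\mathbb{R}^m\times\mathbb{R}^p$ is a Karush–Kuhn–Tucker (KKT) multiplier at $x^*$ if

$$\nabla_x l(x^*,\lambda,\mu)=0,\qquad \mu\ge 0,\qquad \mu_jg_j(x^*)=0,\quad j=1,\dots,p. \tag{2}$$

It satisfies the strong second-order necessary condition (SSONC) if

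$$d^T\nabla^2_{xx}l(x^*,\lambda,\mu)\,d\ge 0 \tag{3}$$

for all $d$ in the critical cone

$$\tilde T(x^*):=\{d\in L(x^*):\ \nabla g_j(x^*)^Td=0 \text{ whenever } \mu_j>0\}.$$

It satisfies the weak second-order necessary condition (WSONC) if (3) holds on the subspace

$$T(x^*):=\{d\in L(x^*):\ \nabla g_j(x^*)^Td=0,\ j\in A(x^*)\}.$$

Janin [1] introduced the constant-rank constraint qualification (CRCQ) and showed that it provides multipliers at local minimizers. Andreani, Echagüe and Schuverdt [2, Theorem 3.1] showed that all these multipliers satisfy SSONC. Their argument follows a feasible arc, which comes from a local diffeomorphism given by the constant-rank theorem. Minchenko and Stakhovski [3, 4] extended the result to a relaxed qualification (RCRCQ). Still weaker rank assumptions, which we do not treat, are studied in [5], again with arcs obtained from the constant-rank theorem.

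The closest work to ours, and the simplest complete proof that we know, is due to Ribeiro and Sachine [6]. They use the inverse function theorem to put a map of constant rank in normal form. They then modify the change of variables so that it is tangent to the identity, extract a twice continuously differentiable feasible arc, and differentiate twice along it.

It is known that a suitable tangent sequence can replace the arc; see Andreani, Behling, Haeser and Silva [7], who obtain SSONC from an Abadie-type hypothesis. The difficulty is to derive that hypothesis from constant rank. One way is through the cone-continuity property of [8], which relies on approximate KKT sequences and on the polarity between tangent and normal cones.

Here we obtain the tangent sequence directly. Place $x^*$ at the origin, let $d\in L(x^*)$ be a unit vector, and let $F$ collect the equality constraints and the active inequality constraints whose gradients at $x^*$ are orthogonal to $d$. For $0<\theta<1$ and $\rho>0$, we minimize

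$$\rho\|F(x)\|+\theta\|x\|-d^Tx$$

over a small ball. Constant rank supplies a descent direction at every interior point, so the minimizer lies on the boundary. Letting $\rho\to\infty$ gives a zero of $F$ on the boundary, in a direction close to $d$.

The ingredients have classical sources. Proving multiplier rules by penalization and compactness goes back at least to McShane [9]; Haeser and Santos [10] give a recent first-order account that includes equality constraints of constant rank. The projected direction (4) below is the vector field that Fiacco and McCormick [11] integrate to construct arcs under linear independence. The inequality $\theta\|x\|\le d^Tx$ defines a Bishop–Phelps cone, and the descent argument is in the spirit of the Bishop–Phelps lemma and the Clarke–Ledyaev mean value inequality (see [12]). Our contribution is to combine these ideas into a direct proof, which invokes no result from the works above.

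Section 2 recalls the rank conditions. Section 3 contains the proof and its consequence for WSONC. Section 4 closes the paper.

## 2 Definitions

We write $\|\cdot\|$ for the Euclidean norm and $F'(x)$ for the Jacobian matrix of a map $F$.

**Definition 2.1** (Refs. [1, 3, 13]) For $I\subset\{1,\dots,m\}$ and $J\subset A(x^*)$, consider the family

$$\{\nabla h_i(x)\}_{i\in I}\cup\{\nabla g_j(x)\}_{j\in J}.$$

The feasible point $x^*$ satisfies:

(i) *CRCQ*, if the rank of this family is constant near $x^*$ for every $I$ and every $J$;

(ii) *RCRCQ*, if this holds for $I=\{1,\dots,m\}$ and every $J$;

(iii) the *weak constant-rank condition* (WCR), if this holds for $I=\{1,\dots,m\}$ and $J=A(x^*)$.

Each of these conditions implies the next.

Besides compactness and Taylor's formula, we use only Farkas' lemma, and only for the existence of multipliers. It states the following for finitely many vectors $c,a_i,b_j\in\mathbb{R}^n$. If $c^Td\ge0$ for every $d$ such that all $a_i^Td=0$ and all $b_j^Td\le0$, then $c+\sum_i\lambda_ia_i+\sum_j\mu_jb_j=0$ for some $\lambda_i\in\mathbb{R}$ and $\mu_j\ge0$.

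## 3 Main Results

The rank hypothesis enters through the following proposition.

**Proposition 3.1** *Let $F:\mathbb{R}^n\to\mathbb{R}^q$ be differentiable near $x^*$, with $F(x^*)=0$. Suppose that $F'$ is continuous at $x^*$ and has constant rank near $x^*$. If $\|d\|=1$ and $F'(x^*)d=0$, then there are sequences $t_k\to0^+$ and $d^k\to d$ such that $F(x^*+t_kd^k)=0$ for all $k$.*

*Proof* Assume that $x^*=0$. Select rows of $F'(0)$ that form a basis of its row space, and let $M(x)$ consist of the same rows of $F'(x)$. Near $0$ these rows remain independent, so by constant rank they span the row space of $F'(x)$. Hence the vector

$$v(x):=d-M(x)^T\big(M(x)M(x)^T\big)^{-1}M(x)d \tag{4}$$

satisfies $F'(x)v(x)=0$. Moreover, $v(x)\to d$ as $x\to0$, because $M(0)d=0$. (If the rank is zero, take $v(x):=d$.)

Fix $\theta\in(0,1)$. For every sufficiently small $t>0$, we have $\theta\|v(x)\|<d^Tv(x)$ on the ball $B:=\{x:\|x\|\le t\}$. For $\rho=1,2,\dots$, let $x_\rho$ minimize over $B$ the continuous function

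$$\varphi(x):=\rho\|F(x)\|+\theta\|x\|-d^Tx.$$

If $\|x\|<t$ and $v=v(x)$, then $F(x+sv)=F(x)+o(s)$. By the triangle inequality,

$$\varphi(x+sv)\le\varphi(x)+s\big(\theta\|v\|-d^Tv\big)+o(s)<\varphi(x)$$

for small $s>0$. Thus no interior point is a minimizer, and $\|x_\rho\|=t$. Since $\varphi(x_\rho)\le\varphi(0)=0$, we get

$$\rho\|F(x_\rho)\|+\theta t\le d^Tx_\rho\le t.$$

Therefore, any limit point $u$ of $x_\rho/t$ as $\rho\to\infty$ satisfies

$$F(tu)=0,\qquad \|u\|=1,\qquad \|u-d\|^2=2-2d^Tu\le 2(1-\theta).$$

Apply this with $\theta_k\to1$ and sufficiently small $t_k\to0^+$, and let $d^k$ be the resulting vector $u$. □

We can now prove the theorem of [2], in the more general form of [4, 6].

**Theorem 3.1** *Let $x^*$ be a local minimizer of (1) that satisfies CRCQ or, more generally, RCRCQ. Then KKT multipliers exist at $x^*$, and every one of them satisfies SSONC.*

*Proof* Let $d\in L(x^*)$; by homogeneity, it suffices to consider $\|d\|=1$. As in [1], put

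$$J:=\{j\in A(x^*):\nabla g_j(x^*)^Td=0\},\qquad F:=\big(h,(g_j)_{j\in J}\big),$$

with $F:=0$ if this list is empty. By RCRCQ, Proposition 3.1 applies and gives points $x^k=x^*+t_kd^k$ with $F(x^k)=0$.

For $j\in A(x^*)\setminus J$, we have $g_j(x^k)/t_k\to\nabla g_j(x^*)^Td<0$. For $j\notin A(x^*)$, we have $g_j(x^k)\to g_j(x^*)<0$. So, for large $k$, the point $x^k$ is feasible and

$$f(x^k)\ge f(x^*). \tag{5}$$

Dividing $f(x^k)-f(x^*)$ by $t_k$ and passing to the limit gives $\nabla f(x^*)^Td\ge0$. This holds for all $d\in L(x^*)$, so Farkas' lemma yields a multiplier satisfying (2), with $\mu_j:=0$ for $j\notin A(x^*)$.

Now let $(\lambda,\mu)$ be any KKT multiplier, write $l(x)$ for $l(x,\lambda,\mu)$, and suppose that $d\in\tilde T(x^*)$. Every index $j$ with $\mu_j>0$ belongs to $J$. Hence $l(x^k)=f(x^k)$ and $l(x^*)=f(x^*)$. By (5), the equality $\nabla l(x^*)=0$ and Taylor's formula,

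$$0\le\frac{l(x^k)-l(x^*)}{t_k^2}\longrightarrow\frac12\,d^T\nabla^2l(x^*)\,d.$$

This is (3). □

*Remark 3.1* Proposition 3.1 takes the place of the rank theorem and Propositions 3.1–3.2 in [2], and of the inverse function theorem and Lemmas 2.1–2.2 in [6]. It yields a sequence rather than an arc, which is all that Theorem 3.1 needs. Since no change of variables or arc has to be differentiated, the second derivatives of the data are used only at $x^*$, through Taylor's formula with remainder $o(\|x-x^*\|^2)$. The proofs in [2, 6] are written for twice continuously differentiable data.

The other two theorems of [2] follow from the same argument.

**Theorem 3.2** (Ref. [2, Theorems 3.2 and 3.3]) *Let $x^*$ be a local minimizer of (1) that satisfies WCR.*

(a) *Every KKT multiplier at $x^*$, if there is any, satisfies WSONC.*

(b) *If (1) has only equality constraints, then KKT multipliers exist at $x^*$, and every one of them satisfies SSONC.*

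*Proof* For a given $d$, the derivation of (5) and (3) above uses the rank condition only for the map $F$ associated with $d$. If $d\in T(x^*)$, then $d\in\tilde T(x^*)$ and $J=A(x^*)$, so WCR is exactly the condition required. This proves (a). Without inequality constraints, WCR and RCRCQ coincide, and (b) is a case of Theorem 3.1. □

## 4 Conclusions

At a local minimizer satisfying CRCQ or RCRCQ, both the existence of multipliers and the validity of SSONC for all of them reduce to one minimization over a ball, followed by Farkas' lemma and Taylor's formula. Constant rank serves a single purpose in the argument: it ensures that a vector in the kernel of $F'(x^*)$ is approximated by vectors in the kernels of the nearby Jacobians. The theorem can therefore be proved in full with elementary linear algebra and calculus, before any form of the implicit function theorem is available.
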